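\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Comparing the Multiplex Linear Threshold and Live-Edge Models
by Deleting One Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the heterogeneous multiplex linear threshold model (LTM), an agent has
an independent uniform threshold in each network layer and becomes active
once enough of these are exceeded. A theorem of Zhong, Srivastava, and
Leonard equates the probability that an agent becomes active with the
probability that it is reachable in a live-edge model. We give a short,
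self-contained proof. The two models respond in the same way to the
deletion of one agent, and induction on the number of agents then shows
that the active set and the reachable set have the same distribution. The
proof does not condition on the history of the spread, and it treats
Protocol OR, Protocol AND, and all intermediate protocols together. It
requires the AND condition in the definition of reachability to hold at
each node of the live-edge tree. If edges are instead pooled over
branches, as in a literal reading of the original definition, the theorem
fails on four agents. We show that the node-by-node reading is forced, and
that the pooled statement holds when no AND agent lies on a directed cycle.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hether} a behavior reaches a given member of a group
depends on who observes whom and on how much evidence each member needs
before acting. The linear threshold model (LTM) \cite{granovetter}
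describes this as a process in time. Kempe et al.\ \cite{kempe} showed
that, for independent uniform thresholds, its outcome can be read from a
static random graph, the live-edge model (LEM).

When agents observe one another through several channels, the network has
several layers, and an agent may need a signal from one layer (Protocol OR)
or from all of them (Protocol AND) \cite{lee,zhong17}. Zhong, Srivastava,
and Leonard \cite{zhong} extended the LEM to any number of layers and any
mixture of these protocols, defining reachability through a live-edge tree.
Their main result \cite[Theorem 1]{zhong} is that an agent has the same
probability of being active in the LTM as of being reachable in the LEM.
Their proof establishes a recursion for reachability, uses it to turn the
LEM into a process in time, and compares conditional activation
probabilities. It imports the single-layer identity from \cite{kempe} and
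treats the two protocols separately, with $2^m-1$ cases for AND on $m$
layers.

More general equivalence results also compare histories. Chen, Teng, and
Zhang \cite{ctz} showed that general threshold models and models with
independent random monotone Boolean rules generate the same distributions
of activation sequences. The shortest argument of this kind that we know is
that of Chen \cite[Lemma 2]{chen}, given for signed triggering sets. It
fixes a complete transcript of activation tests, computes for each agent
the probability of its answers along a nested chain of sets, multiplies
over agents, and sums over transcripts. To obtain the theorem of
\cite{zhong} by this route, one must also prove that the outcome of the
live-edge process is the set defined by the trees.

The present paper makes two contributions. First, we give a proof that
needs neither the probability of a history nor a live-edge process in time.
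We check that the LTM and the live-edge trees obey the same rule when one
agent is deleted. A one-term recursion then determines the distribution of
the outcome in both models. No outside result is used, and the argument
covers every protocol of the form ``at least $a$ of the $m$ layers.''

Second, we identify a correction that the statement needs. Read literally,
\cite[Definition 5]{zhong} lets an AND agent collect its live edges from
different places in the tree. With that reading the theorem is false. We
impose the condition at each node of the tree, which is what the proof in
\cite{zhong} uses, and prove the theorem for every network, seed set, and
sequence of protocols. We also show that any definition in terms of live
edges that makes the theorem true agrees with this one, and that the
literal statement holds if no AND agent lies on a directed cycle.

The recursion itself rests on an old idea: factor out the agents that stay
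inactive, and recover the one remaining probability by normalization. This
idea appears in Gilbert's computation for random graphs \cite{gilbert} and
is related to the final-size equations for epidemics \cite{ball}. It has
been used to solve threshold models exactly by Laurence et al.\
\cite{laurence}; see also \cite{burkholz,fontanari}. Removing the root from
a tree of self-avoiding paths is likewise a familiar step
\cite{godsil,weitz}. What we add is the observation that tree reachability
satisfies the same deletion rule as the LTM, so that the recursion proves
the equivalence.

Sections~\ref{sec:net} to~\ref{sec:lem} define the network and the two
models. Section~\ref{sec:equiv} contains the whole proof of the
equivalence. Section~\ref{sec:compare} compares the definitions of
reachability, and Section~\ref{sec:conc} concludes.

\section{Multiplex Networks}
\label{sec:net}

A \emph{multiplex network} $\mathcal{G}$ consists of $m$ weighted directed
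graphs, called \emph{layers}, on a common finite set $V$ of agents. An edge
$e^k_{v,j}$ from $v$ to $j$ in layer $k$ means that $v$ senses $j$ there.
Its weight is $w^k_{v,j}>0$, and we put $w^k_{v,j}=0$ if the edge is
absent. For $F\subseteq V$, write
\[
  w^k_v(F)=\sum_{j\in F}w^k_{v,j}.
\]
The \emph{projection} $\proj(\mathcal{G})$ is the directed graph on $V$
formed by the edges of all layers.

We fix a set $S_0\subseteq V$ of \emph{seeds}. As in \cite{zhong}, we
assume $w^k_v(V)=1$ for every $v\notin S_0$ and every $k$. Edges leaving
seeds play no role.

\section{The Heterogeneous Multiplex LTM}
\label{sec:ltm}

The \emph{protocol} of agent $v$ is an integer $a_v\in\{1,\dots,m\}$.
\emph{Protocol OR} is $a_v=1$ and \emph{Protocol AND} is $a_v=m$. We write
$\mathcal{U}=(a_v)_{v\in V}$ for the sequence of protocols.

\begin{definition}[Multiplex LTM]
\label{def:ltm}
The thresholds $\mu^k_v$ are independent and uniform on $(0,1)$. An agent
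$v\notin S_0$ \emph{accepts} a set $F\subseteq V$ if $\mu^k_v<w^k_v(F)$ for
at least $a_v$ layers $k$, and otherwise \emph{rejects} it. The active sets
are
\begin{equation}
\label{eq:dyn}
  S_{t+1}=S_t\cup\{v\notin S_0: v\text{ accepts }S_t\},\qquad t\ge0 .
\end{equation}
\end{definition}

The sets $S_t$ increase, so they are eventually equal to a \emph{steady
state} $S_\infty$. An agent that accepts $F$ also accepts every superset of
$F$.

\section{The Heterogeneous Multiplex LEM}
\label{sec:lem}

\subsection{Live Edges and Reachability}

\begin{definition}[Multiplex LEM]
\label{def:lem}
Independently for every $v\notin S_0$ and every layer $k$, choose an agent
$j^k_v$ with $\mathbb{P}(j^k_v=j)=w^k_{v,j}$. The edge from $v$ to $j^k_v$
in layer $k$ is \emph{live}, and the family of these edges is the
\emph{selection}. In this model, $v$ \emph{accepts} $F$ if $j^k_v\in F$ for
at least $a_v$ layers $k$, and otherwise \emph{rejects} it.
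\end{definition}

The \emph{live-edge tree} $T_i$ has nodes labeled by agents, and its root
is labeled $i$. A node labeled $v\notin S_0$ has $m$ children, labeled
$j^1_v,\dots,j^m_v$. A node labeled by a seed has none. Different nodes may
carry the same label, and the tree may be infinite.

\begin{definition}[$\mathcal{U}$-Reachability]
\label{def:reach}
A subtree of $T_i$ containing the root is \emph{feasible} if
\begin{enumerate}
\item[(F1)] no label repeats along a path down from the root, and
\item[(F2)] each of its nodes with a label $v\notin S_0$ has at least $a_v$
children in the subtree.
\end{enumerate}
Agent $i$ is \emph{$\mathcal{U}$-reachable} from $S_0$ if $T_i$ has a
feasible subtree. The set of such agents is denoted by $R$.
\end{definition}

Every seed belongs to $R$, since its one-node tree is feasible.

\subsection{Two Readings of the AND Condition}
\label{sec:readings}

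Suppose each agent uses OR or AND. A \emph{branch} of $T_i$ is a path from
the root to a seed with no repeated label. By (F1) a feasible subtree is
finite, and by (F2) its leaves are seeds. The feasible subtrees are
therefore exactly the nonempty unions of branches in which every unseeded
AND node has all $m$ of its live edges. This is
\cite[Definition 5]{zhong}, with the agents and edges of a set of branches
understood as nodes and edges of the tree.

Taken literally, that definition refers to agents and edges of the network,
which gives a weaker requirement.

\begin{definition}[Pooled reachability]
\label{def:pooled}
Agent $i\notin S_0$ is \emph{pooled-reachable} if there is a nonempty set
of branches of $T_i$ such that every live edge of every unseeded AND agent
on these branches is used by at least one of them.
\end{definition}

\begin{example}
\label{ex}
Let $V=\{1,2,3,4\}$, $S_0=\{1\}$, and $m=2$, and let all agents use AND.
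Each unseeded agent has one edge of weight $1$ per layer, so there is only
one selection:
\[
  (j^1_2,j^2_2)=(1,3),\quad (j^1_3,j^2_3)=(1,2),\quad (j^1_4,j^2_4)=(2,3).
\]
No unseeded agent accepts $\{1\}$, so $S_\infty=\{1\}$ for all thresholds.
However, the branches
\[
  (4,2,1),\quad(4,2,3,1),\quad(4,3,1),\quad(4,3,2,1)
\]
together use all six live edges. Agent $4$ is thus pooled-reachable with
probability $1$ and active with probability $0$. It is not
$\mathcal{U}$-reachable: (F2) forces the path $(4,2,3,2)$, which violates
(F1).
\end{example}

So \cite[Theorem 1]{zhong} does not hold for pooled reachability. The proof
of \cite[Lemma 2]{zhong} uses the fact that the part of a feasible family
lying below a child is feasible for that child. This is true for
Definition~\ref{def:reach}, but in Example~\ref{ex} it fails for the pooled
reading.

\section{Equivalence of LTM and LEM}
\label{sec:equiv}

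We first show that the two models obey the same deletion rule, and then
deduce the equivalence.

\subsection{Deleting an Agent}

For $W\subseteq V\setminus S_0$, define the random set $X(W)$ as follows.
\begin{itemize}
\item In the LTM, $X(W)$ is the steady state when only agents in $W$ may be
added in \eqref{eq:dyn}. The weights are unchanged.
\item In the LEM, $X(W)$ is the set of agents $i$ for which $T_i$ has a
feasible subtree with all labels in $S_0\cup W$.
\end{itemize}
In both models $S_0\subseteq X(W)\subseteq S_0\cup W$, and $X(W)$ depends
only on the random choices of the agents in $W$. For $W=V\setminus S_0$ it
equals $S_\infty$ in the LTM and $R$ in the LEM.

\begin{lemma}
\label{lem}
Let $v\in W$ and $W'=W\setminus\{v\}$. In either model:
\begin{enumerate}
\item[(a)] $v\in X(W)$ if and only if $v$ accepts $X(W')$;
\item[(b)] if $v\notin X(W)$, then $X(W)=X(W')$.
\end{enumerate}
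\end{lemma}

\begin{proof}
\emph{LTM.} The runs for $W$ and $W'$ agree as long as $v$ is inactive,
which gives (b). It also shows that $v$ becomes active if and only if it
accepts some active set of the run for $W'$. The largest of these sets is
$X(W')$, which gives (a).

\emph{LEM.} Consider only subtrees with labels in $S_0\cup W$. A feasible
subtree of $T_v$ is the same as a root labeled $v$ together with feasible
subtrees, free of the label $v$, at $a_v$ or more of its children. This is
(a). If any feasible subtree has a node labeled $v$, then that node and its
descendants form a feasible subtree of $T_v$. So if $v\notin X(W)$, no
feasible subtree uses the label $v$, which gives (b).
\end{proof}

\subsection{Equivalence for Multiplex Networks}

\begin{theorem}
\label{thm}
For every multiplex network $\mathcal{G}$, seed set $S_0$, and sequence of
protocols $\mathcal{U}$, the steady state $S_\infty$ of the LTM and the
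reachable set $R$ of Definition~\ref{def:reach} have the same distribution.
In particular, for each agent $i\notin S_0$,
\[
  \mathbb{P}(i\text{ is active at steady state})
  =\mathbb{P}(i\text{ is $\mathcal{U}$-reachable}).
\]
\end{theorem}

\begin{proof}
For a fixed set $F$, the $m$ conditions that decide whether $v$ accepts $F$
are independent, and the $k$th has probability $w^k_v(F)$ in both models.
Hence $\mathbb{P}(v\text{ rejects }F)$ is the same in both.

We show by induction on $|W|$ that $X(W)$ has the same distribution in both
models, starting from $X(\varnothing)=S_0$. Let
$S_0\subseteq F\subsetneq S_0\cup W$. Pick $v\in W\setminus F$ and put
$W'=W\setminus\{v\}$. By Lemma~\ref{lem}, $X(W)=F$ if and only if $X(W')=F$
and $v$ rejects $F$. These two events depend on the choices of disjoint
sets of agents, so
\begin{equation}
\label{eq:rec}
  \mathbb{P}\big(X(W)=F\big)
  =\mathbb{P}\big(X(W')=F\big)\,\mathbb{P}(v\text{ rejects }F).
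\end{equation}
By induction, the right side is the same in both models. The only other
possible value of $X(W)$ is $S_0\cup W$, and its probabilities agree
because each distribution sums to $1$. Now take $W=V\setminus S_0$.
\end{proof}

\begin{remark}
The proof also applies if $w^k_v(V)<1$, for instance if $v$ has no neighbor
in layer $k$. With probability $1-w^k_v(V)$, agent $v$ then selects no edge
in that layer. The layer counts toward the acceptance of no set, and the
corresponding child is omitted from the tree.
\end{remark}

\begin{remark}
Like the theorem of \cite{zhong}, Theorem~\ref{thm} concerns the steady
state. Comparing histories, as in \cite{ctz}, also gives the joint
distribution of the activation times. Recursion \eqref{eq:rec} does not
address these.
\end{remark}

\section{Comparing Definitions of Reachability}
\label{sec:compare}

The results of this section are not needed for Theorem~\ref{thm}. They show
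that nothing was lost in adopting Definition~\ref{def:reach}.

\subsection{Iterative Reachability and Uniqueness}

The LEM is also described in \cite{zhong} as an iterative process. Let
$S'_\infty$ be the limit of \eqref{eq:dyn} when acceptance has the meaning
given in Definition~\ref{def:lem}.

\begin{corollary}
\label{cor}
The following hold.
\begin{enumerate}
\item For every selection, $R=S'_\infty$. In particular, an agent
$v\notin S_0$ lies in $R$ if and only if it accepts $R$.
\item Suppose a notion of reachability depends only on the live edges, the
seeds, and the protocols, and gives the LTM activation probabilities on
every network. Then it coincides with $\mathcal{U}$-reachability.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a selection, and form the network consisting of its live edges, each
with weight $1$. On this network the LEM has only the given selection.
Moreover, $\mu^k_v<w^k_v(F)$ holds exactly when $j^k_v\in F$, so the LTM is
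deterministic with steady state $S'_\infty$. Theorem~\ref{thm} gives
$R=S'_\infty$. By \eqref{eq:dyn} and the monotonicity of acceptance, an
unseeded agent lies in $S'_\infty$ exactly when it accepts $S'_\infty$.
Finally, a notion as in 2), applied to the same network, must also produce
the set $S'_\infty$.
\end{proof}

Part 1) recovers \cite[Lemma 2]{zhong} for Definition~\ref{def:reach} and
shows that Theorem~\ref{thm} holds for the iterative description as well.

\subsection{Pooled Reachability}

\begin{proposition}
\label{prop}
Suppose each agent uses OR or AND. For every $i\notin S_0$,
\[
  \mathbb{P}(i\in S_\infty)\le\mathbb{P}(i\text{ is pooled-reachable}).
\]
Equality holds if no AND agent lies on a directed cycle of unseeded agents
in $\proj(\mathcal{G})$, where loops count as cycles. In particular, it
holds if $\proj(\mathcal{G})$ is acyclic.
\end{proposition}

\begin{proof}
The branches of a feasible subtree satisfy Definition~\ref{def:pooled}, so
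the inequality follows from Theorem~\ref{thm}.

For equality, suppose that a set of branches shows some $i\notin R$ to be
pooled-reachable. It suffices to find an AND agent on a cycle of unseeded
agents. Let $Z$ be the set of agents on these branches that are not in $R$.
Then $i\in Z$, no seed is in $Z$, and every agent in $Z$ rejects $R$ by
Corollary~\ref{cor}. Two moves along live edges are available within $Z$.

From any agent in $Z$, follow one of the branches through it, and stop just
before entering $R$. This happens because the branch ends in a seed. The
agent reached has a live edge into $R$ but rejects $R$, so it uses AND.

From an AND agent in $Z$, follow a live edge that ends outside $R$. Such an
edge exists because the agent rejects $R$. It is used by one of the
branches, so it ends in $Z$.

Alternating these moves gives an infinite walk in $Z$ that visits AND
agents infinitely often. One of them is visited twice and therefore lies on
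a directed cycle in $Z$.
\end{proof}

By Example~\ref{ex}, the condition on cycles cannot be dropped.

\section{Conclusion}
\label{sec:conc}

With the AND condition imposed at each node of the live-edge tree, the
equivalence of the multiplex LTM and LEM follows from one deletion rule and
one induction. The argument gives the distribution of the whole
steady-state set, for all protocols $a_v\in\{1,\dots,m\}$. Computations of
influence spread from live edges, such as \cite[Algorithm 1]{zhong}, are
exact with this definition. With the pooled reading they give an upper
bound, which is exact when no AND agent lies on a directed cycle.

\end{document}
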